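\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\rs}{{\restriction}}
\newcommand{\na}{\mathit{na}}
\newcommand{\stg}{\mathit{stg}}
\newcommand{\cft}{\mathit{cf2}}
\newcommand{\stgt}{\mathit{stg2}}
\newcommand{\tfcf}{\mathit{tfcf2}}
\newcommand{\tfstg}{\mathit{tfstg2}}
\newcommand{\tfs}{\mathit{tf}\sigma\mathit{2}}
\newcommand{\mcf}{\mathit{mcf2}}
\newcommand{\mstg}{\mathit{mstg2}}
\newcommand{\ms}{\mathit{m}\sigma\mathit{2}}
\newcommand{\up}[1]{\lfloor #1\rfloor}
\newcommand{\down}[1]{\lceil #1\rceil}
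\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}
\title{Infinite grids and the directionality of SCC-recursive semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The semantics $\cft$ and $\stgt$ evaluate an argumentation framework (AF) by applying a base semantics recursively to its strongly connected components. On finite AFs they always have extensions and are directional. Andrews and San Mauro extended the recursion transfinitely and showed that both properties fail on infinite AFs, in the case of $\stgt$ even on finitary ones.

We trace this failure to the infinite grid. Suppose that the conflict graph of an AF has no infinite grid minor. We prove that the transfinite recursion then has a solution and is directional, for every conflict-free base semantics that is definable in monadic second-order logic and has extensions on the strongly connected subframeworks. Neither countability nor finitariness is assumed. For $\stgt$ the boundary is exact: the finitary AFs over a minor-closed class of graphs all have extensions if and only if the class omits the infinite grid.

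We then define versions of $\cft$ and $\stgt$ that satisfy existence, directionality, I-maximality, weak reinstatement and CF-reinstatement on \emph{all} AFs. They agree with the original semantics on finite AFs. On infinite AFs their extensions need not be naive, which is unavoidable.
\end{abstract}

\section{Introduction}

An \emph{argumentation framework} (AF), in the sense of Dung \cite{Dung}, is a set of arguments with an attack relation. A \emph{semantics} says which sets of arguments, called \emph{extensions}, can be accepted together. To treat odd and even cycles alike, Baroni and Giacomin \cite{BG03} introduced the $\cft$ semantics. It chooses a naive extension in an initial strongly connected component (SCC), discards the arguments that this choice attacks, and continues recursively. Dvo\v r\'ak and Gaggl \cite{DG} obtained $\stgt$ by choosing stage extensions instead. Much of the appeal of this design comes from a general guarantee \cite{BGG,BG07}. On finite AFs, if the base semantics has extensions on strongly connected frameworks, then the recursive semantics always has extensions and is \emph{directional}: the evaluation of an unattacked set does not depend on the rest of the framework.

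Infinite AFs arise whenever arguments are generated by a logic or by an unending process, and for them this guarantee is lost. Baumann and Spanring conjectured that $\cft$ and $\stgt$ extensions exist in all \emph{finitary} AFs, those in which each argument has finitely many attackers \cite{BS15}. They later found that the recursion need not even terminate \cite{BS17}. Andrews and San Mauro \cite{AS} restored well-definedness by continuing the recursion through the ordinals, which gives a semantics $\tfs$ for every base semantics $\sigma$. They showed, however, that existence and directionality fail for the resulting semantics $\tfcf$ and $\tfstg$, and also for the two non-recursive variants that they proposed. For $\tfstg$ both properties fail on finitary AFs.

In this paper, we ask which feature of an infinite AF breaks the recursion, and whether any version of $\cft$ or $\stgt$ can be directional on all AFs. Call an AF \emph{grid-free} if its undirected conflict graph does not have the $\nat\times\nat$ grid as a minor. Our main result, Theorem \ref{thm:main}, is that the guarantee from the finite setting holds on all grid-free AFs, for every conflict-free base semantics definable in monadic second-order logic. In particular, $\tfcf$ has extensions and is directional on every grid-free AF, and so does $\tfstg$ on every finitary grid-free AF. Grid-free AFs include all AFs of finite tree-width. They may be uncountable, may have arguments with infinitely many attackers, and may have no initial component.

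In the other direction, we give an AF of bounded degree which has no $\tfstg$ extension and whose conflict graph is a minor of the grid (Theorem \ref{thm:grid}). This yields an exact dichotomy for minor-closed classes (Corollary \ref{cor:dichotomy}). Finally, we define semantics $\mcf$ and $\mstg$ which have extensions and are directional on all AFs, and which agree with $\tfcf$ and $\tfstg$ wherever Theorem \ref{thm:main} applies (Theorem \ref{thm:all} and Table \ref{table}).

The property that all subframeworks have extensions was studied by Spanring \cite{Spanring} under the name \emph{perfection}. On acyclic AFs both $\tfcf$ and $\tfstg$ are the stable semantics, so our problem contains that of recognizing paradoxes like Yablo's \cite{Yablo,RRM}. The closest positive results that we know come from that area. Dyrkolbotn et al.\ \cite{DW} prove that parity-safe digraphs with countably many ends have kernels, and Zeng \cite{Zeng} proves a related theorem for acyclic Boolean networks. Like them, we use regions that communicate with the outside through finitely many vertices. Their hypotheses are incomparable with ours, since we allow odd cycles and uncountably many ends. An additional difficulty here is that the components to which the base semantics is applied depend on the extension being built. Monadic second-order logic has been used to obtain algorithms for finite AFs of bounded tree-width \cite{Dunne,DSW}. We use it to prove existence, through the composition method (see \cite{Shelah}).

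\section{Background}

\subsection{Logic and graph-theoretic background}

We work in ZFC. Monadic second-order logic (MSO) allows quantification over elements and over arbitrary subsets of a structure. The \emph{$m$-type} of a structure is the set of MSO sentences of quantifier rank at most $m$ that it satisfies. For a finite relational language there are finitely many $m$-types. Two structures have the same $m$-type if and only if Duplicator wins the $m$-round Ehrenfeucht--Fra\"iss\'e game with point moves and set moves \cite{EF}.

For graphs we follow \cite{Diestel}. Connected sets are nonempty, and branch sets of minors may be infinite. The \emph{grid} is the graph on $\nat\times\nat$ in which points at distance $1$ are adjacent. A \emph{ray} is a one-way infinite path. Two rays are \emph{equivalent} if no finite set separates their tails. A \emph{comb} is a ray, its \emph{spine}, with infinitely many disjoint, possibly trivial, paths attached; their last vertices are its \emph{teeth}. We use three classical results, all treated in \cite[Chapter 8]{Diestel}.
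\begin{itemize}
\item A graph with infinitely many disjoint equivalent rays has the grid as a minor (Halin \cite{Halin65}).
\item A connected graph that contains no subdivision of an infinite complete graph has a \emph{normal spanning tree}. This is a rooted spanning tree such that any two adjacent vertices of the graph are comparable in the tree order (Halin \cite{Halin78}).
\item For any infinite set $N$ of vertices of a connected graph, there is a comb with all teeth in $N$ or a subdivided infinite star with all leaves in $N$ (the star--comb lemma).
\end{itemize}

In a normal spanning tree, with the root as least element, let $\down{X}$ be the downward closure of $X$, and let $\up{t}=\{s: s\geq t\}$. Each $\down{t}$ is finite, and each connected set $J$ has a least element $\min J$. If $W$ is downward closed, the connected components of its complement are the sets $\up{t}$ with $t$ minimal outside $W$. All outside neighbors of $\up{t}$ lie in $\down{t}$.

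\subsection{Argumentation theoretic background}

An AF is a pair $\F=(A,\att)$, where $\att$ is a binary relation on $A$. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by $S$, and let $S^-$ be the set of arguments attacking $S$. The set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. It is \emph{unattacked} if $S^-\subseteq S$, and it \emph{defends} $a$ if $\{a\}^-\subseteq S^+$. A conflict-free set is \emph{naive} ($\na$) if it is maximal under inclusion, and \emph{stage} ($\stg$) if its \emph{range} $S\cup S^+$ is maximal among the ranges of conflict-free sets. It is \emph{admissible} if it defends its members, and \emph{preferred} if it is a maximal admissible set. The \emph{grounded} extension is the least set that contains all arguments it defends. Every AF has a naive extension, and every finitary AF has a stage extension \cite{BS15,BS17}.

The \emph{conflict graph} of $\F$ joins two distinct arguments if one attacks the other. The words \emph{connected} and \emph{neighbor} refer to this graph. A nonempty set $K$ is \emph{strongly connected} if any two of its members are joined by directed paths in both directions inside $K$. When $\F$ is fixed, we identify $J\subseteq A$ with the subframework $\F\rs_J$ and write $\sigma(J)$ for $\sigma(\F\rs_J)$.

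A \emph{base semantics} $\sigma$ assigns to each AF a family of conflict-free sets. It is \emph{definable} if there is an MSO formula $\varphi$ such that, for all $\F$ and $S$, we have $S\in\sigma(\F)$ iff $\F\models\varphi(S)$. The naive, stage, preferred and grounded semantics are all definable.

\begin{definition}[Andrews--San Mauro \cite{AS}]
For $S,X\subseteq A$, let $D_S(X)=X\cap(S\sm X)^+$. Let $C^0_S(a)$ be the SCC of $a$ in $\F$. Let $C_S^{\alpha+1}(a)$ be the SCC of $a$ in $C^\alpha_S(a)\sm D_S(C^\alpha_S(a))$, and for limit $\lambda$ let $C^\lambda_S(a)$ be the SCC of $a$ in $\bigcap_{\alpha<\lambda}C^\alpha_S(a)$. These sets are empty once $a$ has been removed. Write $C_S(a)$ for their final value. Then $S\in\tfs(\F)$ iff $S$ is conflict-free and $S\cap C_S(a)\in\sigma(C_S(a))$ whenever $C_S(a)\neq\emptyset$.
\end{definition}

The cases $\sigma=\na$ and $\sigma=\stg$ are $\tfcf$ and $\tfstg$. They agree with $\cft$ and $\stgt$ whenever the latter are well-defined, and in particular on finite AFs \cite{AS}.

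\begin{definition}[Baroni--Giacomin \cite{BG07}]
A semantics $\tau$ is \textbf{directional} on $\F$ if $\tau(U)=\{S\cap U: S\in\tau(\F)\}$ for every unattacked $U\subseteq A$. It satisfies:
\begin{itemize}
\item \textbf{I-maximality} if no extension properly contains another;
\item \textbf{weak reinstatement} if every extension contains the grounded extension;
\item \textbf{CF-reinstatement} if every extension $S$ contains each argument $a$ that it defends and for which $S\cup\{a\}$ is conflict-free.
\end{itemize}
\end{definition}

\section{Decomposing the recursion}\label{sec:decomp}

In this section we fix an AF $\F$ and a base semantics $\sigma$. We first describe $\tfs$ without ordinals, and then show how to assemble an extension from parts.

\subsection{Blocks and cells}

\begin{definition}
Let $S\subseteq J\subseteq A$. An \emph{$S$-block} of $J$ is a strongly connected set $K\subseteq J$ that is not attacked by $S\sm K$. An \emph{$S$-cell} is a maximal $S$-block.
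\end{definition}

The union of all blocks containing a given argument is a block, if it is nonempty. So cells are pairwise disjoint, and each block lies in a cell. An argument in no block is attacked by $S$. If $S\subseteq S'$, then every $S'$-block is an $S$-block. The next lemma is a variant of the fixed-point characterizations in \cite{GW,DG,AS}.

\begin{lemma}\label{lem:cells}
$S\in\tfs(\F)$ iff every member of $S$ lies in an $S$-cell and $S\cap K\in\sigma(K)$ for every $S$-cell $K$.
\end{lemma}
\begin{proof}
A block contained in $X$ is disjoint from $D_S(X)$. By induction, a block containing $a$ is therefore contained in every $C^\alpha_S(a)$. Moreover $C_S(a)$ is a block if it is nonempty. Hence the nonempty sets $C_S(a)$ are exactly the cells.

If $S$ is conflict-free, then $\{s\}$ is a block for each $s\in S$. Conversely, if every member of $S$ lies in a cell, then any attack within $S$ takes place inside one cell $K$. This is impossible when $S\cap K\in\sigma(K)$. \qed
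\end{proof}

In particular, $\tfs(K)=\sigma(K)$ for strongly connected $K$. Also, $\tfs$ is definable whenever $\sigma$ is.

\subsection{Tasks}

A \emph{task} is a pair $(J,p)$, where $J\subseteq A$ and $p$ is a partial function from $J$ to $\{0,1\}$, called a \emph{labeling}. Write $S_p=p^{-1}(1)$. The task is \emph{solved} if $p$ is total and $S_p\in\tfs(J)$. One should think of an unsolved task as an obligation to complete $p$ later.

\begin{definition}
A \emph{decomposition} of $(J,p)$ is a family of pairwise disjoint subsets of $J$, called \emph{pieces}, such that:
\begin{description}
\item[(D1)] every argument of $J$ that lies in no piece has label $0$;
\item[(D2)] for every piece $I$, each argument of $J\sm I$ that attacks $I$ has label $0$;
\item[(D3)] every $S_p$-block of $J$ is contained in a piece.
\end{description}
We identify a piece $I$ with the task $(I,p\rs I)$.
\end{definition}

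\begin{lemma}\label{lem:calculus}
Let $\cD$ be a decomposition of $(J,p)$.
\begin{enumerate}
\item If $p'\supseteq p$ is a labeling of $J$, then $\cD$ is a decomposition of $(J,p')$.
\item If each piece is decomposed in turn, the resulting pieces form a decomposition of $(J,p)$.
\item If $\cD$ is partitioned into classes, the unions of the classes form a decomposition of $(J,p)$, and each class is a decomposition of its union.
\item If every piece is solved, then $(J,p)$ is solved.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because $S_{p'}$-blocks are $S_p$-blocks. Now let $I$ be a union of pieces. By (D2), $S_p\sm I$ does not attack $I$. So the $(S_p\cap I)$-blocks of $I$ are exactly the $S_p$-blocks of $J$ contained in $I$. This gives (D3) in items 2 and 3, where (D1) and (D2) are inherited. It also shows that the cells of $J$ are exactly the cells of the pieces. Item 4 then follows from (D1) and Lemma \ref{lem:cells}. \qed
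\end{proof}

For a family $\cP$ of tasks, let $\gen{\cP}$ be the family of tasks that have a decomposition in which every piece is solved or belongs to $\cP$. Then $\cP\subseteq\gen{\cP}=\gen{\gen{\cP}}$, and $\gen{\emptyset}$ is the family of solved tasks. We write $\cP[B]=\{(J,p)\in\cP: J\subseteq B\}$.

\begin{definition}
A set $U\subseteq A$ is \emph{$\cP$-solvable} if $(U,p)\in\gen{\cP}$ for some $p$. It is \emph{$\cP$-solvable on $N$} if $p$ can be chosen to label all of $N\cap U$.
\end{definition}

The connected components of $U$ form a decomposition of $(U,p)$ for every $p$. So $U$ is $\cP$-solvable on $N$ as soon as each of its connected components is.

\section{The grid-free case}\label{sec:gridfree}

\begin{theorem}\label{thm:main}
Let $\sigma$ be a definable base semantics, and let $\F$ be a grid-free AF in which every strongly connected subframework has a $\sigma$-extension. Then every subframework of $\F$ has a $\tfs$ extension, and $\tfs$ is directional on $\F$.
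\end{theorem}

The assumption on strongly connected subframeworks is necessary for the conclusion, since $\tfs$ and $\sigma$ agree on them.

\begin{corollary}\label{cor:main}
The semantics $\tfcf$ has extensions and is directional on all grid-free AFs. The same holds for $\tfstg$ on all finitary grid-free AFs.
\end{corollary}

Propositional compactness, which gives the existence theorems of \cite{AS}, does not apply: an argument may have infinitely many attackers, and cells may be infinite. Instead, we postpone parts of the problem as unsolved tasks. To evaluate a connected set $X$, we only need to know the labels of its attackers. Finding these labels is a problem of the same kind, located along $X$ but disjoint from it. An infinite regress of such problems would produce a grid. Regions that contain no attacker of $X$ can be postponed, and MSO types let us postpone them in a way that can eventually be honored.

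For the rest of this section, $\sigma$ and $\F$ are as in Theorem \ref{thm:main}. A set is \emph{almost connected} if it has finitely many connected components, possibly none.

\subsection{Three lemmas}

The first lemma is the only place where we use the existence of $\sigma$-extensions.

\begin{lemma}\label{lem:finite}
Let $R\subseteq A$, let $Z\subseteq A$ be finite, and let $\cP$ be a family of tasks. Suppose that $U$ is $\cP$-solvable on $X^-$ whenever $U\subseteq R\sm Z$ and $X\subseteq R\sm U$ is almost connected. Then $R$ is $\cP$-solvable.
\end{lemma}
\begin{proof}
We define a decreasing sequence of sets $R_\xi$, starting from $R_0=R$ and taking intersections at limits. Suppose $R_\xi\neq\emptyset$. Let $X_\xi$ be the set of arguments reachable from $Z\cap R_\xi$ by directed paths in $R_\xi$, including paths of length $0$. This set is almost connected.
\begin{itemize}
\item If $X_\xi\neq R_\xi$, let $U_\xi=R_\xi\sm X_\xi$. By hypothesis, there is $p_\xi$ labeling all of $X_\xi^-\cap U_\xi$ with $(U_\xi,p_\xi)\in\gen{\cP}$.
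\item If $X_\xi=R_\xi$, choose $z$ in the finite set $Z\cap R_\xi$ such that every member of this set that reaches $z$ in $R_\xi$ is also reached from $z$. Let $U_\xi$ be the SCC of $z$ in $R_\xi$, and let $p_\xi$ be the characteristic function of a $\sigma$-extension of $U_\xi$.
\end{itemize}
In both cases $(U_\xi,p_\xi)\in\gen{\cP}$, the set $U_\xi$ is nonempty and unattacked in $R_\xi$, and every member of $U_\xi$ that attacks $R_\xi\sm U_\xi$ is labeled. Put $R_{\xi+1}=R_\xi\sm(U_\xi\cup S_{p_\xi}^+)$. The sequence eventually reaches $\emptyset$. Let $p$ be the union of the $p_\xi$, extended by $0$ on the arguments of $R$ that lie in no $U_\xi$.

It suffices to show that the sets $U_\xi$ decompose $(R,p)$. Condition (D1) is clear. For (D2), let $a\in R\sm U_\xi$ attack $U_\xi$. Then $a\notin R_\xi$. So either $a$ lies in no piece, or $a\in U_\eta$ for some $\eta<\xi$. In the second case $a$ attacks a member of $R_{\eta+1}$, so it is labeled and its label is not $1$.

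For (D3), let $K$ be an $S_p$-block, and let $\xi$ be least with $K\not\subseteq R_{\xi+1}$. Then $K\subseteq R_\xi$, and $K$ meets $U_\xi$ or is attacked by $S_{p_\xi}$. Since $K$ is a block, it meets $U_\xi$ in either case. As $K$ is strongly connected and $U_\xi$ is unattacked in $R_\xi$, we get $K\subseteq U_\xi$. \qed
\end{proof}

The second lemma is the only place where we use definability. A \emph{box} is a set $B\subseteq A$ with finitely many neighbors outside $B$.

\begin{lemma}\label{lem:exchange}
Let $U\subseteq A$, and let $\cB$ be a family of disjoint boxes with no attacks between them. Let $\cP'$ be a family of tasks disjoint from $\bigcup\cB$. Let $\alpha>0$, and let $(\cP_\beta)_{\beta<\alpha}$ be a decreasing sequence of families of tasks. Then there are ordinals $\beta(B)<\alpha$, for $B\in\cB$, with the following property. If
\[
(U,p)\in\Big\langle\cP'\cup\bigcup_{B\in\cB}\cP_{\beta(B)}[B]\Big\rangle,
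\]
then for every $\beta<\alpha$ the labeling $p\rs(U\sm\bigcup\cB)$ extends to some $p'$ with
\[
(U,p')\in\Big\langle\cP'\cup\bigcup_{B\in\cB}\cP_{\beta}[B]\Big\rangle.
\]
\end{lemma}
\begin{proof}
We code a labeling by two unary predicates. By Lemma \ref{lem:cells}, there is an MSO sentence $\psi$ about structures $(U,\att,p,C,\Omega',\Omega)$ which says that the three sets $C,\Omega',\Omega$ form a decomposition of $(U,p)$ and that the piece $C$ is solved. Let $m$ be its quantifier rank.

A \emph{filling} of $B$ is a triple $(q,C_B,\Omega_B)$ consisting of a labeling of $U\cap B$ and two subsets of $U\cap B$. Expand $\F\rs_{U\cap B}$ by these data and, for each outside neighbor $z$ of $B$, by predicates for the arguments attacking $z$ and for those attacked by $z$. The \emph{type} of the filling is the $m$-type of this structure. Let $\Theta_\beta(B)$ be the set of types of fillings with $(\Omega_B,q\rs\Omega_B)\in\gen{\cP_\beta}$. For fixed $B$, these sets are finite and decrease with $\beta$. So we can choose $\beta(B)<\alpha$ such that
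\[
\Theta_{\beta(B)}(B)\subseteq\Theta_\beta(B)\quad\text{for all }\beta<\alpha.
\]

Take a decomposition of $(U,p)$ as in the hypothesis. Let $C$ be the union of its solved pieces. Among the other pieces, let $\Omega'$ be the union of those in $\cP'$, and let $\Omega$ be the union of those inside boxes. By Lemma \ref{lem:calculus}(3), $\psi$ holds, and the filling that $p,C,\Omega$ induce on $B$ has its type in $\Theta_{\beta(B)}(B)$. Given $\beta<\alpha$, replace this filling by one of the same type that witnesses membership in $\Theta_\beta(B)$. Do this for all $B$ at once, change nothing outside the boxes, and call the new labeling $p'$.

The old and new structures on $U$ have the same $m$-type. Indeed, Duplicator copies all moves outside the boxes and follows a winning strategy in each box, splitting set moves accordingly. This preserves attacks, because there are none between boxes and those between a box and the outside are recorded by the predicates. So $\psi$ holds in the new structure.

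The piece $\Omega'$ and its labels are unchanged, so it belongs to $\gen{\cP'}$ by Lemma \ref{lem:calculus}(3). The new piece $\Omega$ is decomposed by its intersections with the boxes, and its intersection with $B$ belongs to $\gen{\cP_\beta[B]}$. Lemma \ref{lem:calculus}(2) gives the conclusion. \qed
\end{proof}

For the third lemma, and for Proposition \ref{prop:induction} below, assume that $\F$ is connected. A subdivided infinite complete graph has the grid as a minor, so we may fix a normal spanning tree of the conflict graph. Consider pairs $(R,V)$ of subsets of $A$ with $V$ downward closed. Write $(U,W)\prec(R,V)$ if $V$ is infinite and there are an almost connected $X\subseteq R$ and an argument $r$ such that
\[
U\subseteq R\sm X\quad\text{and}\quad W=V\cap\down{X^-\cup\{r\}}.
\]

\begin{lemma}\label{lem:wf}
The relation $\prec$ is well-founded.
\end{lemma}
\begin{proof}
Suppose that $(R_{n+1},V_{n+1})\prec(R_n,V_n)$ for all $n\in\nat$, with witnesses $X_n$ and $r_n$. The sets $X_n$ are pairwise disjoint, and the sets $V_n$ are infinite and decreasing. Call an argument $t$ \emph{large} if $V_n\cap\up{t}$ is infinite for all $n$. The root is large.

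Every large $t$ has a large child. To see this, choose $n$ such that $X_n$ misses the finite set $\down{t}$. For a child $c$ of $t$, all outside neighbors of $\up{c}$ lie in $\down{t}$. So if $X_n^-$ meets $\up{c}$, then $\up{c}$ contains a connected component of $X_n$. Hence $V_{n+1}$ meets $\up{c}$ for only finitely many children $c$. Since the sets $V_k$ decrease, one of these children is large.

We obtain a ray $\rho=t_0t_1\dots$ of large arguments going up the tree. Fix $n$. Since $\down{r_n}$ is finite, $X_n^-$ meets every $\up{t_k}$. So $X_n$ has a connected component $Y_n$ such that $Y_n^-$ meets every $\up{t_k}$. As $\bigcap_k\up{t_k}=\emptyset$, we can choose distinct arguments $w_k\in Y_n^-\cap\up{t_k}$. Take a spanning tree of $Y_n$, attach each $w_k\notin Y_n$ to it as a leaf, and apply the star--comb lemma to the $w_k$ in this tree. We get a comb whose spine has a tail in $Y_n$, or a subdivided star whose center is in $Y_n$.

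Any finite set misses $\up{t_k}$ for large $k$, and $\up{t_k}$ is a connected set containing $w_k$ and a tail of $\rho$. So the spine of the comb is equivalent to $\rho$. Likewise, no finite set of other vertices separates the center of the star from the tails of $\rho$.

If we get a comb for infinitely many $n$, then there are infinitely many disjoint equivalent rays, and Halin's theorem gives a grid minor. Otherwise we get infinitely many centers, no two of which can be separated by finitely many other vertices. Repeatedly choose an unused center and join it to those chosen earlier by paths with new inner vertices. This builds a subdivided infinite complete graph, which again gives a grid minor. \qed
\end{proof}

\subsection{The induction}

We now extend Lemma \ref{lem:finite} from finite sets to downward closed ones.

\begin{proposition}\label{prop:induction}
Let $R\subseteq A$, let $V\subseteq A$ be downward closed, and let $\cP$ be a family of tasks. Suppose that
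\begin{description}
\item[$(*)$] $U$ is $\cP$-solvable on $X^-$ whenever $U\subseteq R\sm V$ and $X\subseteq R\sm U$ is almost connected.
\end{description}
Then $R$ is $\cP$-solvable.
\end{proposition}
\begin{proof}
We use induction on $(R,V)$ along $\prec$, for all $\cP$ simultaneously. If $V$ is finite, Lemma \ref{lem:finite} applies. So let $V$ be infinite.

Define families $\cQ_\alpha$ by recursion on $\alpha$. A task $(J,p)$ belongs to $\cQ_\alpha$ if $J$ is connected and, for every $\beta<\alpha$, there is $p'\supseteq p$ with
\[
(J,p')\in\big\langle\cP\cup\cQ_\beta[J\sm\{\min J\}]\big\rangle.
\]
Informally, these are the tasks on which we can make progress $\alpha$ times. The families $\cQ_\alpha$ decrease, and hence so do the families $\cP_\alpha=\cP\cup\cQ_\alpha$.

\medskip\noindent\emph{Claim.} For every $\alpha$, every $U\subseteq R$ and every almost connected $X\subseteq R\sm U$, the set $U$ is $\cP_\alpha$-solvable on $X^-$.
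\medskip

We prove the claim by induction on $\alpha$. We may assume that $U$ is connected. If $\alpha=0$, any total labeling of $U$ gives a member of $\cQ_0$. If $U\cap V=\emptyset$, we use $(*)$. So assume that $\alpha>0$ and that $U$ meets $V$. Put
\[
r=\min U,\qquad W=V\cap\down{X^-\cup\{r\}}.
\]
Then $(U,W)\prec(R,V)$. The connected components of $A\sm W$ are the boxes $\up{t}$ with $t$ minimal outside $W$. Let $\cB$ consist of those with $t\in V$. For these, $t\notin\down{X^-\cup\{r\}}$, so
\begin{equation}\label{eq:avoid}
\textstyle\bigcup\cB\text{ is disjoint from }X^-\cup\{r\}.
\end{equation}
The components outside $\cB$ are disjoint from $V$, because $V$ is downward closed.

Let $\cP'$ consist of the tasks $(J,q)\in\cP$ such that $J$ misses $\bigcup\cB$ and $q$ labels all of $X^-\cap J$. Apply Lemma \ref{lem:exchange} to $U$, $\cB$, $\cP'$ and $(\cP_\beta)_{\beta<\alpha}$ to obtain ordinals $\beta(B)<\alpha$, and set
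\[
\cP''=\cP'\cup\bigcup_{B\in\cB}\cP_{\beta(B)}[B].
\]
We check $(*)$ for $U,W,\cP''$ in place of $R,V,\cP$. Let $U'\subseteq U\sm W$, and let $X'\subseteq U\sm U'$ be almost connected. We may assume that $U'$ is connected, so it lies in one component of $A\sm W$. If this component is some $B\in\cB$, apply the claim for $\beta(B)$ to $U'$ and $X'$. Otherwise $U'\subseteq R\sm V$, and we apply the original hypothesis $(*)$ to $U'$ and the almost connected set $X\cup X'$; the unsolved pieces then belong to $\cP'$. In both cases $U'$ is $\cP''$-solvable on $(X')^-$.

By the induction along $\prec$, there is $p$ with $(U,p)\in\gen{\cP''}$. Let $\bar p$ be the restriction of $p$ to $U\sm\bigcup\cB$. By \eqref{eq:avoid}, each member of $X^-\cap U$ lies in no piece, in a solved piece, or in a piece from $\cP'$. So $\bar p$ labels all of $X^-\cap U$. By Lemma \ref{lem:exchange} and \eqref{eq:avoid}, for every $\beta<\alpha$ there is $p'\supseteq\bar p$ with $(U,p')\in\gen{\cP\cup\cQ_\beta[U\sm\{r\}]}$. Thus $(U,\bar p)\in\cQ_\alpha$, which proves the claim.

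\medskip
The tasks form a set, so $\cQ_\alpha=\cQ_{\alpha+1}$ for some $\alpha$. Call a piece \emph{final} if it is solved or belongs to $\cP$. By the claim with $U=R$ and $X=\emptyset$, some $(R,p_0)$ has a decomposition $\cD_0$ whose non-final pieces belong to $\cQ_\alpha$.

Suppose that $(R,p_n)$ has such a decomposition $\cD_n$. Each non-final piece $J$ belongs to $\cQ_{\alpha+1}$. So we can extend its labeling and decompose it into final pieces and members of $\cQ_\alpha$ that omit $\min J$. Do this for all non-final pieces, leaving the final pieces and their labels unchanged. By Lemma \ref{lem:calculus}(1,2), we obtain $p_{n+1}\supseteq p_n$ and a decomposition $\cD_{n+1}$ of $(R,p_{n+1})$.

No argument $a$ lies in a non-final piece at every stage, since the minima of these pieces would be distinct members of the finite set $\down{a}$. Let $p=\bigcup_n p_n$, and let $\cD$ consist of the final pieces from all stages. Conditions (D1) and (D2) for $\cD$ follow from those for the $\cD_n$. For (D3), let $K$ be an $S_p$-block and let $a\in K$. Choose $n$ such that $a$ lies in no non-final piece of $\cD_n$. Since $K$ is an $S_{p_n}$-block, it is contained in a piece of $\cD_n$, and this piece is final. Hence $(R,p)\in\gen{\cP}$. \qed
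\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
If $\F$ is connected, apply Proposition \ref{prop:induction} with $R=V=A$ and $\cP=\emptyset$. Condition $(*)$ concerns only $U=\emptyset$, so it holds, and $\F$ has a $\tfs$ extension. The hypotheses of the theorem pass to subframeworks, and connected components can be solved separately. So every subframework has an extension.

Let $U$ be unattacked. A strongly connected set that meets $U$ lies in $U$, together with its attackers. So the $S$-cells that meet $U$ are the $(S\cap U)$-cells of $U$. By Lemma \ref{lem:cells}, $S\in\tfs(\F)$ implies $S\cap U\in\tfs(U)$.

Conversely, let $S\in\tfs(U)$, put $J=A\sm(U\cup S^+)$, and take $S'\in\tfs(J)$. An $(S\cup S')$-block that misses $U$ is not attacked by $S$, so it lies in $J$. Hence $\{U,J\}$ is a decomposition of $A$, labeled by the characteristic function of $S\cup S'$. By Lemma \ref{lem:calculus}(4), $S\cup S'\in\tfs(\F)$. \qed
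\end{proof}

\section{Failure inside the grid}\label{sec:grid}

We now show that, for the stage semantics, the grid already supports a counterexample. Each row of the following AF passes a deletion backwards along itself, a mechanism that we borrow from the counterexample in \cite{AS}.

\begin{figure}\centering
\begin{tikzpicture}[x=.58cm,y=.48cm,>=Stealth,
 s/.style={circle,draw,fill=gray!25,inner sep=0pt,minimum size=4.5mm,font=\scriptsize}]
\foreach \n in {0,1}{
 \foreach \j in {0,...,4}{\node[s] (a\n\j) at (4*\j,6*\n) {$a$};}
 \foreach \j [evaluate=\j as \k using int(\j+1)] in {0,...,3}{
  \node[s] (b\n\j) at (4*\j+2,6*\n-1) {$b$};
  \node[s,double] (c\n\j) at (4*\j+2,6*\n+1) {$c$};
  \path[->] (a\n\j) edge (c\n\j) (c\n\j) edge (a\n\k) (a\n\k) edge (b\n\j) (b\n\j) edge (a\n\j);}
 \node at (17.2,6*\n) {$\cdots$};}
\foreach \j in {0,...,4}{
 \node[s] (x\j) at (4*\j,2) {$x$};
 \node[s] (y\j) at (4*\j,4) {$y$};
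 \path[->] (a1\j) edge (y\j) (y\j) edge (x\j) (x\j) edge (a0\j);}
\foreach \j [evaluate=\j as \k using int(\j+1)] in {0,...,3}{\path[->] (a1\j) edge (x\k);}
\end{tikzpicture}
\caption{Rows $n$ (below) and $n+1$ (above) of the AF in Theorem \ref{thm:grid}. Doubly circled arguments attack themselves.}
\label{fig}
\end{figure}

\begin{theorem}\label{thm:grid}
There is an AF with no $\tfstg$ extension whose conflict graph has maximum degree $7$ and is a minor of the grid.
\end{theorem}
\begin{proof}
The arguments are $a^n_j,b^n_j,c^n_j,x^n_j,y^n_j$ for $n,j\in\nat$. The attacks are as follows (see Figure \ref{fig}):
\begin{itemize}
\item $a^n_j\att c^n_j\att a^n_{j+1}\att b^n_j\att a^n_j$ and $c^n_j\att c^n_j$;
\item $a^{n+1}_j\att y^n_j\att x^n_j\att a^n_j$ and $a^{n+1}_j\att x^n_{j+1}$.
\end{itemize}
Place $a^n_j,b^n_j,c^n_j,x^n_j,y^n_j$ at the point $(4j,6n)$ shifted by $(0,0)$, $(2,-1)$, $(2,1)$, $(0,2)$, $(0,4)$, respectively. Straight edges give a periodic drawing in a quadrant without crossings. In a sufficiently fine square grid, we can replace the vertices by small squares and the edges by disjoint paths. So the conflict graph is a minor of the grid.

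The SCCs are the rows $L_n=\{a^n_j,b^n_j,c^n_j: j\in\nat\}$ and the singletons $\{x^n_j\}$ and $\{y^n_j\}$. Suppose that $S$ is a $\tfstg$ extension. We show that
\begin{equation}\label{eq:row}
a^n_j\in S\iff x^n_k\notin S\text{ for all }k\geq j.
\end{equation}
Fix $n$ and omit it from the notation. If $x_k\in S$, then $a_k$ lies in no $S$-block. Next, suppose that $a_{j+1}$ lies in no block. Since it is the only attacker of $b_j$, the set $\{b_j\}$ is a cell, and so $b_j\in S$. A block containing $a_j$ would then contain $b_j$, so $a_j$ lies in no block. By downward induction, $x_k\in S$ implies that no $a_j$ with $j\leq k$ lies in a block, and hence none is in $S$.

Conversely, suppose there is $t$ with $x_k\notin S$ for all $k\geq t$, and take $t$ least. Then $K=\{a_j,b_j,c_j: j\geq t\}$ is a block. It is a cell: a larger strongly connected set exists only if $t>0$, and it then contains $a_{t-1}$, which lies in no block. The conflict-free set $\{a_j: j\geq t\}$ has range $K$ in $\F\rs_K$. So the stage extension $S\cap K$ also has range $K$. The only way to have $c_j$ in this range is to have $a_j\in S$. This proves \eqref{eq:row}.

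By \eqref{eq:row}, $E_n=\{j: a^n_j\in S\}$ is upward closed. Each $x^n_j$ or $y^n_j$ belongs to $S$ iff $S$ does not attack it. So $x^n_j\in S$ iff $j$ is the least element of $E_{n+1}$. By \eqref{eq:row} again, every $E_n$ is nonempty, and therefore $\min E_n=\min E_{n+1}+1$ for all $n$. This is an infinite descending sequence of natural numbers. \qed
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal C$ be a class of graphs closed under taking minors. The following are equivalent:
\begin{enumerate}
\item the grid does not belong to $\mathcal C$;
\item every finitary AF with conflict graph in $\mathcal C$ has a $\tfstg$ extension;
\item $\tfstg$ is directional on every finitary AF with conflict graph in $\mathcal C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 implies the others by Corollary \ref{cor:main}. If the grid is in $\mathcal C$, add an isolated argument $z$ to the AF of Theorem \ref{thm:grid}. The conflict graph is still a minor of the grid. The new AF has no extension, although its unattacked subset $\{z\}$ has one. \qed
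\end{proof}

Definability cannot be dropped from Theorem \ref{thm:main}, even at tree-width $2$.

\begin{example}
Given an AF, let $m$ be the number of its self-attacking arguments if this is finite, and let $m=0$ otherwise. Let $\sigma$ select the naive extensions that contain exactly $m$ arguments with exactly one neighbor. If there are none, let it select all naive extensions. Thus $\sigma$ always has extensions.

For $n,j\in\nat$, take self-attacking arguments $h^n,u^n_j$ and further arguments $v^n_j,w^n_j$. Put mutual attacks on the pairs $h^nu^n_j$, $h^nv^n_j$ and $v^n_jw^n_j$, and let $v^{n+1}_j\att u^n_j$. The conflict graph has tree-width $2$.

Let $S$ be a $\tfs$ extension, and let $k_n$ be the number of $j$ with $w^n_j\in S$. The cell of $h^n$ consists of the arguments with superscript $n$, except the $u^n_j$ with $v^{n+1}_j\in S$. As $S$ is naive on each cell, it contains exactly one of $v^n_j,w^n_j$. So the cell of $h^n$ has $k_{n+1}+1$ self-attacking arguments. By the choice of $\sigma$, every $k_n$ is finite and $k_n=k_{n+1}+1$, which is impossible.
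\end{example}

\section{The general case}\label{sec:all}

We now turn to arbitrary AFs. Some property of $\cft$ and $\stgt$ must be given up, as Yablo's framework shows.

\begin{example}\label{ex:yablo}
Let $\mathcal Y$ have arguments $a_i$ for $i\in\nat$, with $a_i\att a_j$ iff $i>j$. Let $\tau$ be any conflict-free semantics that has extensions and is directional on $\mathcal Y$. An extension has at most one member, so it misses some tail $\{a_i: i\geq n\}$. This tail is unattacked, so $\emptyset$ is one of its $\tau$-extensions. Hence $\tau$ has extensions that are not naive.
\end{example}

We therefore allow the recursion to leave some cells unevaluated, and take maximal partial solutions. This is the step that leads from stable to preferred extensions in \cite{Dung}. In this section, $\sigma$ is a base semantics that selects only naive extensions and has extensions on all finite AFs. It need not be definable.

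\begin{definition}
A \emph{certificate} for a conflict-free set $S$ is a family $\cK$ of $S$-cells with $S\subseteq\bigcup\cK$ such that:
\begin{description}
\item[(C1)] $S\cap K\in\sigma(K)$ for every $K\in\cK$;
\item[(C2)] every $S$-cell that attacks a member of $\cK$ belongs to $\cK$.
\end{description}
A set is \emph{certified} if it is conflict-free and has a certificate. The $\ms$ extensions of $\F$ are its maximal certified sets. We write $\mcf$ and $\mstg$ for the cases $\sigma=\na$ and $\sigma=\stg$.
\end{definition}

The following theorem is proved in Appendix \ref{app}.

\begin{theorem}\label{thm:all}
Let $\sigma$ select only naive extensions and have extensions on all finite AFs. For every AF $\F$:
\begin{enumerate}
\item $\ms(\F)\neq\emptyset$, and $\ms$ is directional on $\F$;
\item $\ms$ satisfies I-maximality, weak reinstatement and CF-reinstatement;
\item $\tfs(\F)\subseteq\ms(\F)$, with equality if every subframework of $\F$ has a $\tfs$ extension;
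\item if $\F$ is acyclic, then $\ms(\F)$ is the set of preferred extensions.
\end{enumerate}
\end{theorem}

Together with Corollary \ref{cor:main}, items 1 and 3 show where the new semantics can depart from the recursion.

\begin{corollary}
Let $U$ be an unattacked, grid-free subset of an arbitrary AF $\F$. Then $\{S\cap U: S\in\mcf(\F)\}=\tfcf(U)$. If $U$ is also finitary, the same holds for $\mstg$ and $\tfstg$. In particular, $\mcf=\cft$ and $\mstg=\stgt$ on finite AFs.
\end{corollary}

\begin{remark}\label{rmk:sk}
Neither semantics is skepticism adequate in the elementary or the weak sense of \cite{BG07}. Both criteria imply that making attacks mutual creates no new skeptically accepted arguments. For $\mstg$ this already fails on finite AFs \cite{AS}. For $\mcf$, extend $\mathcal Y$ by arguments $y,z$ with $a_i\att y\att z$ for all $i$. The only extension is $\emptyset$. After the attacks among the $a_i$ are made mutual, the extensions are the sets $\{a_i,z\}$.
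\end{remark}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\tfcf$ & $\tfstg$ & $\mcf$ & $\mstg$ \\ \hline
Existence & N & N & Y & Y \\ \hline
Directionality & N & N & Y & Y \\ \hline
Both, on grid-free AFs & Y & Y* & Y & Y \\ \hline
I-maximality & Y & Y & Y & Y \\ \hline
Weak reinstatement & Y & Y & Y & Y \\ \hline
CF-reinstatement & Y & Y & Y & Y \\ \hline
All extensions naive & Y & Y & N & N \\ \hline
Skepticism adequacy & Y & N & N & N \\ \hline
\end{tabular}
\caption{Properties of the four semantics. Except in the third row, the entries concern all AFs, and those for $\tfcf$ and $\tfstg$ are from \cite{AS}. The entry Y* assumes that all strongly connected subframeworks have stage extensions, as they do in finitary AFs.}
\label{table}
\end{table}

\section{Discussion}

Finitariness is the usual hypothesis for transferring results from finite to infinite argumentation, but it does not suffice for $\tfstg$. Our results give a hypothesis that works for every definable base semantics. Infinite descending chains of components, arguments with infinitely many attackers and transfinite recursion depth do not destroy existence or directionality on their own. As long as the base semantics has extensions, a failure requires an infinite grid minor. Where the recursion does fail, $\mcf$ and $\mstg$ still have extensions and remain directional.

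The grid is the exact boundary for $\tfstg$ on finitary AFs, but we have not determined the boundary for $\tfcf$. Among minor-closed classes it lies between the grid and the infinite complete graph, which is the conflict graph of $\mathcal Y$. We have also treated only the recursion scheme that underlies $\cft$ and $\stgt$. The general scheme of \cite{BGG} passes a set of defended arguments to the base function as well. Finally, the proof of Theorem \ref{thm:main} is not effective, and it would be useful to know how complex the extensions of a computable AF of finite tree-width must be.

\appendix

\section{Details of Section \ref{sec:all}}\label{app}

We prove Theorem \ref{thm:all}. Given a certificate $\cK$ for $S$, let $O$ be the union of the $S$-cells outside $\cK$, and let $W=A\sm O$. We use three facts.
\begin{description}
\item[(F1)] All attackers of $\bigcup\cK$ lie in $W$. This is (C2).
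\item[(F2)] $S\cup S^+\subseteq W$. Indeed, a cell outside $\cK$ contains no member of $S$, so it is not attacked by $S$.
\item[(F3)] Each $a\in W\sm S$ is attacked by $S$, or lies in some $K\in\cK$ such that $(S\cap K)\cup\{a\}$ is not conflict-free. This holds because $S\cap K$ is naive in $K$.
\end{description}

\begin{lemma}\label{lem:persist}
Let $\cK$ be a certificate for $S$, and let $S'\supseteq S$ be conflict-free. Then $S'\cap W=S$, and $\cK$ is a family of $S'$-cells satisfying (C1) and (C2) for $S'$. Consequently, every conflict-free union of certified sets is certified.
\end{lemma}
\begin{proof}
We have $S'\cap W=S$ by (F2) and (F3). By (F1), each $K\in\cK$ is therefore an $S'$-block. It is an $S'$-cell because $S'$-blocks are $S$-blocks, and it satisfies (C1) because $S'\cap K=S\cap K$. An $S'$-cell attacking $K$ lies in an $S$-cell attacking $K$. That $S$-cell belongs to $\cK$ and so is itself an $S'$-cell, which gives (C2). For the last statement, take the union of the certificates. \qed
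\end{proof}

\subsection*{Existence and I-maximality}
The empty family is a certificate for $\emptyset$. By Lemma \ref{lem:persist}, the union of a chain of certified sets is certified. By Zorn's lemma, every certified set extends to a maximal one. I-maximality holds by definition.

\subsection*{Directionality}
Let $U$ be unattacked. The $S$-cells that meet $U$ are the $(S\cap U)$-cells of $U$, and no other cell attacks them. So certified sets of $\F$ restrict to certified sets of $U$, and certified sets of $U$ are certified in $\F$. In particular, each $S'\in\ms(U)$ extends to some $S\in\ms(\F)$, and $S\cap U=S'$ by the maximality of $S'$.

Conversely, let $S\in\ms(\F)$ have certificate $\cK$, and let $S'\supseteq S\cap U$ be certified in $U$. We show that $S\cup S'$ is conflict-free. Otherwise, as $U$ is unattacked, some $a\in S'\sm S$ attacks $S\sm U$. Then $a\in W$ by (F1). The attackers of $a$ lie in $U$, and so does its cell if it has one. By (F3), $(S\cap U)\cup\{a\}$ is not conflict-free, although it is a subset of $S'$. This is a contradiction. So $S\cup S'$ is certified by Lemma \ref{lem:persist}, and $S'\subseteq S$ by maximality. Hence $S\cap U\in\ms(U)$.

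\subsection*{CF-reinstatement and weak reinstatement}
Let $S\in\ms(\F)$ have certificate $\cK$. Our assumptions on $\sigma$ give $\sigma(\{a\})=\{\{a\}\}$ whenever $a$ does not attack itself.

Suppose that $S$ defends $a\notin S$ and that $S'=S\cup\{a\}$ is conflict-free. Then $a\in O$ by Lemma \ref{lem:persist}, while all attackers of $a$ lie in $W$ by (F2). So $\{a\}$ is an $S$-cell, and every $S$-cell attacking it belongs to $\cK$. By Lemma \ref{lem:persist}, $\cK\cup\{\{a\}\}$ is a certificate for $S'$, contrary to maximality. This proves CF-reinstatement.

Let $H$ be the set of $g\in S$ such that $\{g\}$ is an $S$-cell. For weak reinstatement, it suffices to show that $H$ contains every argument $a$ that it defends. Each attacker $b$ of $a$ is attacked by some $g\in H$, and $b\neq g$. A block containing $b$ would contain $g$, so $b$ lies in no block. In particular $b\notin S$. It follows that $\{a\}$ is a cell and that $a$ does not attack itself. If $\{a\}\in\cK$, then $a\in S$ by (C1). Otherwise $a$ does not attack $S$, by (C2). Then $S\cup\{a\}$ is conflict-free, and CF-reinstatement gives $a\in S$. In either case $a\in H$.

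\subsection*{Comparison with the other semantics}
If $S\in\tfs(\F)$, the family of all $S$-cells is a certificate with $W=A$. By Lemma \ref{lem:persist}, $S$ has no proper conflict-free superset, so $S\in\ms(\F)$.

Now suppose that every subframework has a $\tfs$ extension. Let $S\in\ms(\F)$ have certificate $\cK$, and take $S'\in\tfs(O)$. Label $A$ by the characteristic function of $S\cup S'$. The members of $\cK$, together with $O$, form a decomposition: (D1) is clear, (D2) follows from (F1) and (F2), and (D3) holds because every $(S\cup S')$-block lies in an $S$-cell. All pieces are solved, so $S\cup S'\in\tfs(\F)$ by Lemma \ref{lem:calculus}(4). This set is certified, so it equals $S$ by maximality.

Finally, let $\F$ be acyclic and let $S$ be conflict-free. The $S$-cells are the singletons $\{a\}$ with $a\notin S^+$. By (C1), the only possible certificate is $\{\{s\}: s\in S\}$. It satisfies (C2) exactly when $S^-\subseteq S^+$. So the certified sets are the admissible sets, and the maximal ones are the preferred extensions. \qed

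\end{document}
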